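# The Critical Minibatch Size for Stochastic Trust-Region Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a fixed minibatch must be for a stochastic trust-region method such as TrustVI to reach gradient norm $\epsilon$. If one draw has gradient covariance $\Sigma$, and $\eta$ is the threshold in the ratio test, the worst-case answer is
$$
\epsilon^{-2}\Big(\|\Sigma\|_F+\|\Sigma\|\log\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}+\eta\operatorname{tr}\Sigma\Big)
$$
up to constants. Minibatches of this size attain the sample complexity of tuned SGD, with no moment assumptions beyond the variance. With smaller minibatches the method can fail forever. Earlier guarantees call for order $\epsilon^{-2}\operatorname{tr}\Sigma$ draws per iteration. Our result shows that this requirement comes from the ratio test alone. For mean-field Gaussian inference with $D$ parameters and a well-conditioned log-concave posterior, removing that test lowers the sufficient minibatch size from order $D$ to order $\sqrt D$. For a Gaussian location problem, both orders are sharp.

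## 1 Introduction

Stochastic trust-region methods choose their own step lengths. They propose a step, test it, and let the outcome govern the radius. TrustVI, due to Regier, Jordan and McAuliffe [1], applies this scheme to black-box variational inference. It proposes a step from one minibatch and tests it on a second, evaluating each new draw at both ends of the step.

The guarantees for such methods require large minibatches. They ask for a gradient estimate whose error is not much larger than the gradient. At gradient norm $\epsilon$ this takes order $\operatorname{tr}\Sigma/\epsilon^2$ draws per iteration, a number that typically grows linearly with the dimension.

This article asks how many draws the method itself needs. The formula in the abstract is sufficient (Theorem 1), and each of its three terms is necessary (Theorem 2).

Two of the terms have a short explanation. Let $g$ and $g'$ be the gradients of two independent minibatches of size $N$. At a small radius, the ratio test compares $g^\top g'$ with $\eta\|g\|^2$. Noise inflates the second quantity by $\eta\operatorname{tr}\Sigma/N$. The first remains unbiased for the squared gradient norm, and near a stationary point it fluctuates only by $\|\Sigma\|_F/N$. With $\eta=0$, the test can therefore recognize useful steps that are almost orthogonal to the gradient.

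The logarithmic term comes from normalization. A trust-region step gives the most weight to minibatches with small gradients, and these can be rare and systematically wrong. We control them by exponentially tilting the individual draws.

The closest guarantees are those for trust regions with random models [2, 3]. Cao, Berahas and Scheinberg [4, Section 2.2] allow a bounded minibatch size $N$, and their accuracy is limited by a gradient error of order $\sqrt{\operatorname{tr}\Sigma/N}$. Common random numbers reduce the cost of the test [5, 6], but those analyses also rely on accurate model gradients. Let $r=\operatorname{tr}\Sigma/\|\Sigma\|$. For $\eta=0$, our minibatches are smaller than $\operatorname{tr}\Sigma/\epsilon^2$ by a factor of order between $\sqrt r$ and $r/\log r$. The total number of draws remains of the order required by SGD [7].

Several ingredients come from earlier work.

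- The potential function is that of [1, 2], and the hitting-time argument follows [3].
- Rinaldi, Vicente and Zeffiro [8] replace the ratio test by a sufficient-improvement test in derivative-free optimization.
- Poorly aligned directions are known to suffice in direct search [9] and random-subspace methods [10]. The inner product test of Bollapragada, Byrd and Nocedal [11] exploits the same fact for sampled gradients.
- The Frobenius norm plays a similar role in high-dimensional tests of a mean [12].
- The bias of normalized gradients is discussed in [13]. Failure through geometric collapse of the step size is studied in [14, 15].

To our knowledge, the minibatch threshold and the constructions showing that it is sharp are new.

## 2 Background

Variational inference approximates a posterior $p(z\mid x)$ by a distribution $q_\omega$, $\omega\in\mathbb R^D$, chosen to maximize the evidence lower bound (ELBO)
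$$
\mathcal L(\omega)=\mathbb E_{q_\omega}\{\log p(x,z)-\log q_\omega(z)\}.
$$
Reparameterization expresses $z$ as a function of $\omega$ and of a draw $e$ from a fixed distribution. Then $\mathcal L(\omega)=\mathbb E\,\hat{\mathcal L}(\omega;e)$ for a computable function $\hat{\mathcal L}$. Theorems 1 and 2 concern general objectives of this form. Section 6 returns to ELBOs.

Given a tolerance $\epsilon>0$ and iterates $\omega_k$, we study
$$
T=\inf\{k:\|\nabla\mathcal L(\omega_k)\|\le\epsilon\}.
$$
For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

## 3 TrustVI with a fixed minibatch size

We place two conditions on the problem.

**Condition 1.** *$\mathcal L$ is bounded above and has an $L$-Lipschitz gradient. Moreover $\mathbb E\,\nabla\hat{\mathcal L}(\omega;e)=\nabla\mathcal L(\omega)$.*

**Condition 2.** *For every $\omega$ there is a matrix $\Sigma_\omega\succeq\operatorname{Cov}\nabla\hat{\mathcal L}(\omega;e)$ such that, for all $s$,*
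$$
\operatorname{sd}\big[\hat{\mathcal L}(\omega+s;e)-\hat{\mathcal L}(\omega;e)\big]\le (s^\top\Sigma_\omega s)^{1/2}+L\|s\|^2, \tag{1}
$$
*and, componentwise,*
$$
\big(\|\Sigma_\omega\|,\ \|\Sigma_\omega\|_F,\ \operatorname{tr}\Sigma_\omega\big)\le(\sigma^2,F,\tau)\cdot\max\{1,\|\nabla\mathcal L(\omega)\|^2/\epsilon^2\}.
$$

In the simplest case, one matrix $\Sigma$ bounds the gradient covariance everywhere. Then (1) follows by integrating along the step, and $\sigma^2,F,\tau$ are the three norms of $\Sigma$. The extra generality lets the noise grow with the gradient, as it does in mean-field inference.

The norms of a positive semidefinite matrix satisfy $\|\Sigma\|^2\le\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma$, so we assume $\sigma^2\le F\le\sigma\sqrt\tau$. We also assume $\epsilon\le\sigma$.

**Algorithm 1.** Choose $\omega_0$, radii $0<\delta_0\le\delta_{\max}<\infty$, a minibatch size $N$, and parameters $\gamma>1$, $\lambda>0$, $\mu\ge0$, $\eta\in[0,1/2]$. For $k=0,1,2,\dots$:

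1. Let $g_k$ be the average of $\nabla\hat{\mathcal L}(\omega_k;e)$ over $N$ fresh draws. Select a symmetric matrix $H_k$.
2. Let $s_k$ maximize $g_k^\top s+\frac12s^\top H_ks$ over $\|s\|\le\delta_k$, and let $m_k'$ be the maximum.
3. Let $\ell_k'$ be the average of $\hat{\mathcal L}(\omega_k+s_k;e)-\hat{\mathcal L}(\omega_k;e)$ over $N$ further draws.
4. Accept the step if
$$
\ell_k'\ge\eta m_k',\qquad \ell_k'\ge\lambda\delta_k^2,\qquad m_k'\ge\mu\delta_k^2. \tag{2}
$$
5. On acceptance, set $\omega_{k+1}=\omega_k+s_k$ and $\delta_{k+1}=\min(\gamma\delta_k,\delta_{\max})$. Otherwise set $\omega_{k+1}=\omega_k$ and $\delta_{k+1}=\delta_k/\gamma$.

For $\eta>0$ and $\mu=\lambda/\eta$, rule (2) is exactly the acceptance rule of TrustVI. Its first inequality is the ratio test. Setting $\eta=0$ removes that test.

**Condition 3.** *$H_k$ is selected before the draws of step 3, and $\|H_k\|\le\kappa$.*

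### 3.1 Notation

Write $\mathcal L_k=\mathcal L(\omega_k)$ and $\mathcal L_k'=\mathcal L(\omega_k+s_k)-\mathcal L_k$. Let $\mathcal M_k^-$ be the history before iteration $k$, and let $\mathcal M_k^+$ also include its steps 1 and 2. Within a single iteration we drop the index $k$.

Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\gamma$ and an upper bound for $(L+\kappa+\mu)/\lambda$. They may change from line to line.

### 3.2 Proposing a step

If $g\ne0$ and $u=g/\|g\|$, then
$$
\|s-\delta u\|\le\frac{2\kappa\delta^2}{\|g\|},\qquad \big|m'-\delta\|g\|\big|\le\frac{\kappa\delta^2}{2}. \tag{3}
$$
The second bound holds because the quadratic term is at most $\kappa\delta^2/2$ in absolute value. The first is trivial if $\|g\|\le\kappa\delta$. Otherwise $g+Hs\ne0$, and the optimality conditions give $s=\delta(g+Hs)/\|g+Hs\|$. This vector is within $2\delta\|Hs\|/\|g\|$ of $\delta u$.

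Let $v=\nabla\mathcal L(\omega)$, and suppose $\|v\|>\epsilon$. We measure noise relative to $\|v\|$:
$$
\hat v=\frac v{\|v\|},\qquad \xi_i=\frac{\nabla\hat{\mathcal L}(\omega;e_i)-v}{\|v\|},\qquad \hat g=\frac g{\|v\|}=\hat v+\bar\xi,\qquad S=\frac{\Sigma_\omega}{\|v\|^2}.
$$
Here $e_1,\dots,e_N$ are the draws of step 1, and $\bar\xi$ is the average of the $\xi_i$. Split $\|\bar\xi\|^2$ into
$$
Q=\frac1{N^2}\sum_i\|\xi_i\|^2\qquad\text{and}\qquad X=\frac1{N^2}\sum_{i\ne j}\xi_i^\top\xi_j,
$$
and define
$$
A=(1+Q)^{-1/2},\qquad Z=2|\hat v^\top\bar\xi|+|X|+\sqrt{\hat g^\top S\hat g/N},\qquad Y=Z+\eta Q.
$$
Then
$$
\big|\,\|\hat g\|^2-(1+Q)\big|\le Z. \tag{4}
$$
When $Z$ is small, $A$ approximates the cosine of the angle between $g$ and $v$. We will make $Y$ small while allowing $Q$ to be large.

### 3.3 Assessing the proposed step

Given $\mathcal M^+$, the estimate $\ell'$ has mean $\mathcal L'$. By (1), its conditional standard deviation $\hat\sigma$ satisfies
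$$
\hat\sigma\le\|v\|\sqrt{s^\top Ss/N}+L\delta^2/\sqrt N. \tag{5}
$$

### 3.4 Choosing the sample size

Define
$$
N_*=\frac{F+\sigma^2\log(\tau/\sigma^2)+\eta\tau}{\epsilon^2},\qquad B^2=1+\frac{\tau}{N\epsilon^2},\qquad K=1+\log\frac{\tau}{\sigma^2}.
$$
Section 4 assumes $N\ge N_*/\theta^2$, where $\theta\le1/2$ is a small constant fixed in the proofs. It follows that
$$
\max\Big\{\frac{K\|S\|}N,\ \frac{\|S\|_F}N,\ \frac{\eta\operatorname{tr}S}N,\ \frac KN\Big\}\le\theta^2,\qquad \mathbb E[1+Q\mid\mathcal M^-]\le B^2\le\exp K. \tag{6}
$$

## 4 Convergence to an approximately stationary point

Following [1], we track
$$
\phi_k=\mathcal L_k-\alpha\delta_k^2,\qquad\text{here with}\quad \alpha=\frac{\lambda}{2(\gamma^2-\gamma^{-2})}.
$$
Lemma 1 shows that, before time $T$, this process gains a multiple of $\delta_k^2$ in expectation. Lemma 2 shows that a small radius tends to grow. Together they give the theorem. Both rest on Lemma 3, which is where the size $N_*$ arises.

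**Theorem 1.** *Assume Conditions 1–3, and let $\Delta=\sup\mathcal L-\mathcal L_0+\lambda\delta_0^2$. If $N\ge CN_*$, then*
$$
\mathbb E\,T\le C\lambda\Delta\Big(\frac1{\epsilon^2}+\frac{\tau}{N\epsilon^4}\Big)+\frac{C\Delta}{\lambda\delta_0^2}. \tag{7}
$$
*If in addition $\|\nabla\mathcal L\|^2\ge2\nu(\sup\mathcal L-\mathcal L)$ everywhere, for some $\nu\in(0,L]$, then*
$$
\mathbb E\,T\le \frac{C\lambda}{\nu}\Big(1+\frac{\tau}{N\epsilon^2}\Big)\log\Big(2+\frac{L\Delta}{\epsilon^2}\Big)+\frac{C\Delta}{\lambda\delta_0^2}. \tag{8}
$$

We always have $N_*\le3\tau/\epsilon^2$. So if $N$ is of order $N_*$ and $\delta_0\ge\epsilon/\lambda$, the expected total number of draws is $O(\lambda\Delta\tau/\epsilon^4)$. For $\lambda$ of order $L$, this is the usual bound for tuned SGD [7].

*Proof.* Let $\Psi_k=\sup\mathcal L-\phi_k\ge0$, so that $\Psi_0\le C\Delta$. With $c_0$ and $c_1$ from Lemmas 1 and 2, put
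$$
\bar\delta=\min\Big\{\frac{\delta_0}\gamma,\frac{c_1\epsilon}{\lambda B}\Big\},\qquad R_k=\Big(\log_\gamma\frac{\gamma\bar\delta}{\delta_k}\Big)_+,\qquad W_k=\frac{3\Psi_k}{c_0\lambda\bar\delta^2}+R_k.
$$
Consider $k<T$. If $\delta_k\le\bar\delta$, then $R_k$ falls by one on acceptance and rises by one on rejection. Its drift is at most $-1/2$ by Lemma 2, and the drift of $\Psi_k$ is negative by Lemma 1. If $\delta_k>\bar\delta$, then $R_k$ rises by at most one, and Lemma 1 bounds the drift of the first term of $W_k$ by $-3/2$.

Thus the nonnegative process $W_k$ has drift at most $-1/2$ before $T$. Optional stopping gives $\mathbb E\,T\le2W_0$. Since $R_0=0$, this is (7).

For (8), let $\psi_j=2^{-j}\Psi_0$. Let $T_j$ be the smaller of $T$ and the first $k$ with $\Psi_k\le\psi_j$. Between $T_j$ and $T_{j+1}$, replace $\bar\delta$ by
$$
\bar\delta_j=\min\Big\{\frac{\delta_0}\gamma,\frac{c_2\sqrt{\nu\psi_j}}{\lambda B}\Big\},
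$$
and write $R^{(j)}$ for the corresponding $R$.

Take $c_2$ small, and suppose $\delta_k\le\bar\delta_j$ during this stage. Then $\alpha\delta_k^2\le\psi_j/4$, while $\Psi_k>\psi_j/2$. Hence $\|\nabla\mathcal L(\omega_k)\|^2\ge\nu\psi_j/2$, and Lemma 2 applies. The drift argument now gives
$$
\tfrac12\mathbb E[T_{j+1}-T_j]\le C\Big(\frac{\lambda B^2}{\nu}+\frac{\psi_j}{\lambda\delta_0^2}\Big)+\mathbb E R^{(j)}_{T_j}-\mathbb E R^{(j)}_{T_{j+1}}.
$$
Because $R^{(j+1)}\le R^{(j)}$ and $R_0^{(0)}=0$, the last two terms sum over $j$ to at most zero. Condition 1 implies $\|\nabla\mathcal L\|^2\le2L(\sup\mathcal L-\mathcal L)$, so $T_j=T$ once $\psi_j\le\epsilon^2/(2L)$. Summing up to that stage proves (8). ∎

In the following lemmas, $\|v\|>\epsilon$ and (6) holds. Probabilities and expectations are conditional on $\mathcal M_k^-$.

**Lemma 1.** *Let $c_0=1/(2\gamma^2+2)$. If $\theta$ is small enough, then $\mathbb E[\phi_{k+1}-\phi_k]\ge c_0\lambda\delta_k^2/2$.*

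*Proof.* Let $I$ indicate acceptance. A rejection increases $\phi$ by $\alpha(1-\gamma^{-2})\delta^2=c_0\lambda\delta^2$. An acceptance increases it by at least
$$
\mathcal L'-\alpha(\gamma^2-1)\delta^2=\mathcal L'-\lambda\delta^2/2+c_0\lambda\delta^2.
$$
Accepted steps satisfy $\ell'\ge\lambda\delta^2$. In both cases, therefore,
$$
\phi_{k+1}-\phi_k\ge c_0\lambda\delta^2+\tfrac12I\ell'-|\ell'-\mathcal L'|. \tag{9}
$$
Put $a=\|v\|A\delta$ and $G=\mathbb E[I\ell']\ge0$. By Lemma 4(b),
$$
\mathbb E[I\ell'\mid\mathcal M^+]\ge\frac a2\,\mathbf 1\{Y\le0.01,\ a\ge C_1\lambda\delta^2\}\ge\frac12\big(a-100aY-C_1\lambda\delta^2\big).
$$
Lemma 3 gives $\mathbb E[aY]\le C\theta\,\mathbb Ea$. For small $\theta$, it follows that $\mathbb Ea\le4G+2C_1\lambda\delta^2$. Lemmas 4(a) and 3 then give
$$
\mathbb E|\ell'-\mathcal L'|\le\mathbb E\hat\sigma\le C\theta(\mathbb Ea+\lambda\delta^2)\le C\theta(G+\lambda\delta^2).
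$$
Take expectations in (9), and choose $\theta$ so that $C\theta\le c_0/2$. ∎

**Lemma 2.** *There is a constant $c_1>0$ such that, if $\theta$ is small enough and $\delta\le c_1\|v\|/(\lambda B)$, the step is accepted with probability at least $3/4$.*

*Proof.* By Lemma 3, (6) and Markov's inequality, each of the events $Y>0.01$ and $1+Q>10B^2$ has probability at most $0.1$. Take $c_1=1/(\sqrt{10}\,C_1)$. Outside these two events, Lemma 4(b) applies. The acceptance probability is at least $0.8\times0.99>3/4$. ∎

The next lemma shows that $Y$ remains small when each minibatch is weighted by $A$. Cauchy–Schwarz alone does not give this, because $\mathbb EA^2$ can be much larger than $(\mathbb EA)^2$.

**Lemma 3.** *For an absolute constant $C$, we have $\mathbb EY\le C\theta$ and $\mathbb E[AY]\le C\theta\,\mathbb EA$.*

*Proof.* For $t\ge0$, let $w_t(\xi)=\exp(-t\|\xi\|^2/N^2)$ and $z_t=\mathbb Ew_t(\xi_1)$. Let $\mathbb E_t$ denote expectation after reweighting by $\exp(-tQ)/z_t^N$. Under this reweighting the $\xi_i$ remain iid, each with density $w_t/z_t$ relative to its original law.

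Suppose first that $z_t\ge1-K/N$. Then $z_t\ge1/2$, so $M=\mathbb E_t\xi_1\xi_1^\top\preceq2S$. Since $\mathbb E\xi_1=0$, the new mean is
$$
b=\mathbb E_t\xi_1=-\mathbb E[(1-w_t)\xi_1]/z_t.
$$
We have $\mathbb E(1-w_t)^2\le1-z_t\le K/N$. Applying Cauchy–Schwarz in each direction gives
$$
\|b\|\le2\sqrt{K\|S\|/N}\le2\theta.
$$
Now expand the second moments of the three terms of $Z$. For $X^2$, group the pairs of indices according to whether they share zero, one or two elements. This gives
$$
\begin{aligned}
\mathbb E_t(\hat v^\top\bar\xi)^2&\le\|b\|^2+2\|S\|/N,\\
\mathbb E_tX^2&\le\|b\|^4+4b^\top Mb/N+2\|M\|_F^2/N^2,\\
\mathbb E_t\,\hat g^\top S\hat g/N&\le(1+\|b\|)^2\|S\|/N+2\|S\|_F^2/N^2.
\end{aligned}
$$
By (6), $\mathbb E_tZ^2\le C\theta^2$. Hence
$$
\mathbb E[\exp(-tQ)Z]\le C\theta\,\mathbb E\exp(-tQ). \tag{10}
$$
This case includes $t=0$, so $\mathbb EZ^2\le C\theta^2$.

Suppose instead that $z_t<1-K/N$. Then $\mathbb E\exp(-2tQ)\le z_t^N\le\exp(-K)\le B^{-2}$, and Cauchy–Schwarz gives
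$$
\mathbb E[\exp(-tQ)Z]\le C\theta/B. \tag{11}
$$

Finally,
$$
A=\int_0^\infty\exp(-tQ)\,\frac{\exp(-t)}{\sqrt{\pi t}}\,dt,
$$
and the second factor in the integrand is a probability density. Integrating (10) and (11) yields $\mathbb E[AZ]\le C\theta(\mathbb EA+1/B)$. Jensen's inequality gives $\mathbb EA\ge1/B$.

For the remaining term of $Y$, we have $\eta\,\mathbb EQ\le\theta^2$. Also $\mathbb E[AQ]\le\mathbb EA\,\mathbb EQ$, because $A$ is a decreasing function of $Q$. ∎

**Lemma 4.** *Let $a=\|v\|A\delta$.*

*(a) We have $\hat\sigma\le2aZ+C\theta\lambda\delta^2$.*

*(b) There is a constant $C_1$, independent of $\theta$, with the following property. If $Y\le0.01$ and $a\ge C_1\lambda\delta^2$, then with probability at least $0.99$ given $\mathcal M^+$, the step is accepted and $\ell'\ge0.6a$.*

Appendix A contains the proof.

## 5 Failure with smaller minibatches

No term of $N_*$ can be dropped, even for concave objectives with additive noise.

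**Theorem 2.** *Fix the parameters of Algorithm 1 and numbers $L,\epsilon,\sigma,F,\tau$ as in Section 3. Suppose $N\le cN_*$, where $c$ depends only on $\gamma$ and $\mu/\lambda$. Then there are a problem satisfying Conditions 1 and 2, in some dimension, and a starting point such that $\mathbb P(T=\infty)\ge1/2$. This holds both for $H_k=0$ and for the exact Hessian.*

*Proof.* Let $\hat{\mathcal L}(\omega;e)=f(\omega^{(1)})+e^\top\omega$, where $\omega^{(1)}$ is the first coordinate and $e$ is centered. Take $f$ smooth, concave and bounded above, with $|f''|\le L$ and with $f'=2\epsilon$ on $(-\infty,0]$. Condition 2 holds if the three norms of $\operatorname{Cov}e$ are at most $\sigma^2$, $F$ and $\tau$.

While $\omega^{(1)}<-\delta_{\max}$, the algorithm behaves as it would on a linear objective. Writing $g'$ for the gradient of the second minibatch, we have
$$
s=\delta u,\qquad m'=\delta\|g\|,\qquad \ell'=\delta\,g^\top g'/\|g\|.
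$$
It suffices to prove that, on the linear objective, $\sup_k(\omega_k^{(1)}-\omega_0^{(1)})$ is almost surely finite. We can then start far enough to the left.

In particular, it suffices to bound the acceptance probability by $1/4$ at every radius. The martingale strong law then makes $\delta_k$ decay geometrically.

For small $c$, one of the following three cases applies.

*The trace term: $N\epsilon^2\le\eta\tau/8$.* Let $e=(0,e_\perp)$, with $e_\perp\sim\mathcal N(0,(\tau/d)I_d)$. The norm bounds hold for large $d$. As $d\to\infty$,
$$
g^\top g'\to4\epsilon^2,\qquad \eta\|g\|^2\to\eta(4\epsilon^2+\tau/N)\ge8\epsilon^2
$$
in probability. For large $d$, the ratio test fails with probability at least $3/4$.

*The Frobenius term: $N\epsilon^2\le2^{-15}F$.* We construct noise for which two minibatches usually have a negative inner product. Let $n=\lceil F/\sigma^2\rceil$, and choose a prime $q\in[256n,512n]$.

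For $P=(P_1,P_2)$ uniform on $\mathbb F_q^2$, define $x_P\in(\mathbb R^q)^n$ as follows. Its $j$th block is the indicator vector of $P_1+jP_2$, minus the constant vector $1/q$. The $n$ values $P_1+jP_2$ are uniform and pairwise independent. Hence $x_P$ is centered and has covariance $\Pi/q$, where $\Pi$ is an orthogonal projection of rank
$$
d=n(q-1)\le2^{11}F^2/\sigma^4.
$$
For independent $P$ and $P'$,
$$
x_P^\top x_{P'}=\#\{j:P_1+jP_2=P_1'+jP_2'\}-n/q.
$$
This equals $-n/q$ except with probability at most $n/q\le1/256$.

Put $\rho=\min(1,4/N)$ and $b=2^{-11}\sigma^2$. Let $e=(0,\sqrt{bq/\rho}\,x_P)$ with probability $\rho$, and let $e=0$ otherwise. The three norms of its covariance are
$$
b\le\sigma^2,\qquad b\sqrt d\le F,\qquad bd\le F^2/\sigma^2\le\tau.
$$

Let $J$ and $J'$ count the nonzero draws in the two minibatches, so that $\mathbb E[JJ']\le16$. With probability at least $1-2\exp(-4)-16/256>3/4$, both counts are positive and all $JJ'$ cross pairs satisfy $x_P^\top x_{P'}=-n/q$. On that event,
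$$
g^\top g'=4\epsilon^2-\frac{JJ'bn}{\rho N^2}\le4\epsilon^2-\frac{F}{2^{13}N}\le0,
$$
and the step is rejected.

*The logarithmic term: $2^{-15}<y\le3c\log r$, where $y=N\epsilon^2/\sigma^2$ and $r=\tau/\sigma^2$.* In this case a small $c$ forces $r$ to be large. We show that rare minibatches with small gradients carry the iterate downhill.

Let $\rho=32\epsilon^2/(\sigma^2+32\epsilon^2)$. Take independent variables $\chi\sim\operatorname{Bernoulli}(\rho)$ and $U\sim\mathcal N(0,\frac{\tau}{2\rho d}I_d)$, and set
$$
e=\big(4\epsilon(\chi/\rho-1),\ \chi U\big).
$$
The covariance is $\operatorname{diag}(\sigma^2/2,\frac\tau{2d}I_d)$, which meets the norm bounds for large $d$.

Let $J$ and $J'$ count the draws with $\chi=1$. Then $g^{(1)}=-2\epsilon+4\epsilon J/(\rho N)$, so $\mathbb E|g^{(1)}|\le6\epsilon$. Given $J\ge1$, the remaining coordinates of $g$ are Gaussian, and their reciprocal norm has mean at most $CN\sqrt{\rho/\tau}$. Therefore
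$$
\beta:=\mathbb E\big[|u^{(1)}|;\,J\ge1\big]\le C\epsilon N\sqrt{\rho/\tau}\le\frac{C\log r}{\sqrt r}.
$$
On the other hand, for small $c$,
$$
p_0:=\mathbb P(J=J'=0)=(1-\rho)^{2N}\ge\exp(-64y)\ge r^{-1/4}.
$$

Let $\bar\delta=2\epsilon/\max(\lambda,\mu)$, and define $V=\omega^{(1)}+b\delta$ with $b=p_0/(2\gamma)$.

If $\delta\le\bar\delta$ and $J=J'=0$, then $u^{(1)}=-1$ and $\ell'=m'=2\epsilon\delta$, so the step is accepted. The drift of $V$ at such a radius is at most
$$
\delta\{-p_0+\beta+b(\gamma-1)\}\le\delta(\beta-p_0/2).
$$

If $\delta>\bar\delta$, every proposal with $J=0$ is rejected, because $\ell'\le m'=2\epsilon\delta$. By Markov's inequality, the acceptance probability is at most
$$
\pi:=\frac{\mathbb E[|u^\top g'|;\,J\ge1]}{\lambda\bar\delta}\le C\Big(\beta+\sqrt{\frac{\tau}{dN\epsilon^2}}\Big).
$$
The drift of $V$ is then at most $\delta\{\beta+b(\pi\gamma+\gamma^{-1}-1)\}$.

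For large $r$ and $d$, both drifts are at most $-c'\delta$, where $c'>0$ may depend on the instance. The increments of $V$ are at most $2\delta\le2\delta_{\max}$ in absolute value. Hence $\exp(tV_k)$ is a supermartingale for small $t>0$. It is almost surely bounded, so $\omega_k^{(1)}$ is almost surely bounded above. ∎

## 6 Case studies

The objectives in Theorem 2 were built for the worst case, and we do not claim that they are ELBOs. This section treats two standard variational problems. The proofs are in Appendix A.

### 6.1 Mean-field Gaussian inference

Let $f=\log p(x,\cdot)$ be twice continuously differentiable, with $I\preceq-\nabla^2f\preceq L_0I$. Let $\omega=(\mathsf m,\varsigma)\in\mathbb R^D$ collect the means and standard deviations of a mean-field Gaussian. Up to a term that does not involve $\omega$,
$$
\hat{\mathcal L}(\omega;e)=f(\mathsf m+\varsigma\circ e)+\sum_ih(\varsigma_i),\qquad e\sim\mathcal N(0,I),
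$$
where $h=\log$ and $\circ$ is the coordinatewise product.

Domke [16] observed that the optimal scales stay away from the singularity of the entropy. Accordingly, below $\varsigma_0=1/(2\sqrt{L_0})$ we replace $h$ by its second-order Taylor polynomial at $\varsigma_0$.

**Proposition 1.** *For $\epsilon\le1$, this objective satisfies Conditions 1 and 2 with*
$$
L=5L_0,\qquad \sigma^2=18L_0^2,\qquad F=\sigma^2\sqrt D,\qquad \tau=\sigma^2D.
$$
*It is $1$-strongly concave. It agrees with the ELBO near every point with $\|\nabla\mathcal L\|\le1$.*

Take $\eta=0$, $\lambda=L_0$, and $\kappa+\mu=O(L_0)$. By Theorem 1, minibatches of size $O(L_0^2\sqrt D/\epsilon^2)$ suffice. If $\delta_0^2\ge(\sup\mathcal L-\mathcal L_0)/L_0$, the expected number of iterations is
$$
O\big(L_0\sqrt D\,\log(2+L_0\Delta/\epsilon^2)\big).
$$

### 6.2 A Gaussian posterior

Let the posterior be $\mathcal N(0,I_D)$, and let $q_\omega=\mathcal N(\omega,I_D)$. Then $\Sigma=I$, every sampled Hessian equals $-I$, and the KL divergence from $q_\omega$ to the posterior is $\|\nabla\mathcal L\|^2/2$. For $\epsilon\le1$, Theorem 1 applies with $N$ of order $(\sqrt D+\eta D)/\epsilon^2$. Both $D$ and $\sqrt D$ are the right orders.

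**Theorem 3.** *Run Algorithm 1 on this problem with $H_k=-I$ and $\|\omega_0\|^2\ge D/N$.*

*(a) If $\eta>0$ and $N\epsilon^2<\eta D/16$, then $\mathbb P(T\le k)\le Ck\exp(-c\eta^2D)$, with absolute constants.*

*(b) If $\eta=0$ and $N\epsilon^2\le c\sqrt D$, then $\mathbb P(T\le k)\le Ck\exp(-c\sqrt D)$. The constants depend only on $\gamma,\lambda,\mu,\delta_{\max}$.*

Suppose the goal is to come within half a nat of the optimum in a number of iterations polynomial in $D$. With any fixed $\eta>0$, the minibatches must have order $D$ draws. With $\eta=0$, order $\sqrt D$ is necessary and sufficient.

## 7 Conclusions

A stochastic trust-region method does not need accurate gradient estimates. It needs two independent minibatches to agree on the sign of the improvement, and it needs normalization not to favor misleading minibatches. These requirements cost $\|\Sigma\|_F/\epsilon^2$ and $\|\Sigma\|\log r/\epsilon^2$ draws. The trace enters only when the observed improvement is compared with the model's prediction, which noise inflates.

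The saving is in draws per iteration, or equivalently in the accuracy attainable with a given minibatch. The total cost stays at the level of SGD. Our constants are not optimized, and they deteriorate when $\lambda$ is much smaller than $L$. We have not determined whether that dependence is necessary.

## A Additional proofs

### Proof of Lemma 4

(a) By (6), the last term of (5) is at most $\theta L\delta^2$. It remains to bound the first term.

If $Z\le(1+Q)/2$, then (4) gives $1/\|\hat g\|\le\sqrt2A\le\sqrt2$. Writing $s=\delta u+(s-\delta u)$ and using (3),
$$
\|v\|\sqrt{s^\top Ss/N}\le\frac{\|v\|\delta Z}{\|\hat g\|}+\frac{2\theta\kappa\delta^2}{\|\hat g\|}\le2aZ+3\theta\kappa\delta^2.
$$
If $Z>(1+Q)/2$, then $AZ>1/2$. The same quantity is then at most $\theta\|v\|\delta\le2aZ$.

(b) Since $Z\le0.01$, (4) gives $0.99\le A\|\hat g\|\le1.01$. Also $\hat v^\top\hat g\ge0.995$ and $\eta(1+Q)\le0.51$. For large enough $C_1$, Condition 1, (3) and part (a) give
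$$
\begin{aligned}
\mathcal L'&\ge\delta\,v^\top u-3\kappa\delta^2-L\delta^2/2\ge0.98a-C\lambda\delta^2\ge0.9a,\\
\eta m'&\le1.01\,\eta(1+Q)\,a+\kappa\delta^2\le0.6a,\\
m'&\ge0.99a-\kappa\delta^2/2\ge\mu\delta^2,\\
\hat\sigma&\le0.02a+C\lambda\delta^2\le0.03a.
\end{aligned}
$$
Moreover $\lambda\delta^2\le0.6a$. The step is therefore accepted whenever $\ell'\ge0.6a$. By Chebyshev's inequality, this fails with probability at most $(0.03/0.3)^2=0.01$. ∎

### Proof of Proposition 1

Write $z=\mathsf m+\varsigma\circ e$. For a unit direction $(a,b)$ in parameter space, let $\zeta=a+b\circ e$. Then $\mathbb E\|\zeta\|^2=1$ and $\mathbb E\|\zeta\|^4\le3$.

The second derivative of $\mathbb Ef(z)$ in this direction is $\mathbb E\,\zeta^\top\nabla^2f(z)\zeta\in[-L_0,-1]$. Also $-4L_0\le h''\le0$. This proves the smoothness and concavity claims. Differentiation under the expectation is valid because $\nabla f$ grows at most linearly.

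Gaussian integration by parts gives
$$
\partial\mathcal L/\partial\varsigma_i=h'(\varsigma_i)-c_i\varsigma_i,\qquad c_i=-\mathbb E\,\partial_{ii}f(z)\in[1,L_0].
$$
This derivative is at least $3/2$ when $\varsigma_i\le\varsigma_0$, which proves agreement with the ELBO. It is at least $|\varsigma_i|$ when $\varsigma_i<0$, and at most $1-\varsigma_i$ when $\varsigma_i>1$. Hence $\|\varsigma\|_\infty\le1+\|\nabla\mathcal L\|$.

The Gaussian Poincaré inequality states that $\operatorname{Var}G(e)\le\mathbb E\|\nabla G(e)\|^2$. Applied to $G=\partial_if(z)$, it gives
$$
\mathbb E(\partial_if(z))^2\le\|\nabla\mathcal L\|^2+L_0^2\|\varsigma\|_\infty^2.
$$
The random part of the directional derivative of $\hat{\mathcal L}$ is $G=\zeta^\top\nabla f(z)$. Its gradient in $e$ is $b\circ\nabla f(z)+\varsigma\circ(\nabla^2f(z)\zeta)$. A second application gives
$$
\operatorname{Var}G\le2\|\nabla\mathcal L\|^2+4L_0^2\|\varsigma\|_\infty^2\le18L_0^2\max\{1,\|\nabla\mathcal L\|^2\}.
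$$
Take $\Sigma_\omega$ to be this last quantity times the identity. The three norm bounds follow because $\epsilon\le1$.

For a step $s$ in direction $(a,b)$, the random part of the Taylor remainder is at most $L_0\|s\|^2\|\zeta\|^2/2$ in absolute value. Its standard deviation is at most $L_0\|s\|^2$, which proves (1). ∎

### Proof of Theorem 3

Up to a constant, $\hat{\mathcal L}(\omega;e)=-\|\omega\|^2/2-e^\top\omega$. Multiply the iterates, the radii and $\epsilon$ by $\sqrt N$. This preserves (2) and reduces the problem to $N=1$. It can only increase $\delta_{\max}$.

Now $g=\xi-\omega$, with $\xi$ standard Gaussian. Put $t=\min(\delta,\|g\|)$ and $y=-\omega^\top u$. Then $s=tu$, and
$$
m'=t\|g\|-\frac{t^2}2,\qquad \ell'=t(y+\zeta)-\frac{t^2}2,\qquad \|\omega+s\|^2=\|\omega\|^2-2ty+t^2,
$$
where $\zeta\sim\mathcal N(0,1)$ is independent of $\xi$.

Fix $h\in(0,D/8]$. Split $\xi$ into its component $\xi_\parallel$ along $\omega$ and the remainder $\xi_\perp$. Call an iteration *regular* if $\xi_\parallel^2\le h$ and $\|\xi_\perp\|^2\ge D/2$. An iteration is irregular with conditional probability at most $C\exp(-ch)$. On a regular iteration, $\|g\|\ge\sqrt{D/2}$ and
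$$
\|\omega\|^2\le h\quad\Longrightarrow\quad|y|\le\frac{3h}{\sqrt D}. \tag{12}
$$
The distance from the origin to the line through $\omega$ in direction $g$ also gives
$$
\|\omega\|^2\ge h\quad\Longrightarrow\quad\|\omega+s\|^2\ge\frac{\|\omega\|^2\|\xi_\perp\|^2}{4\|\omega\|^2+\|\xi_\perp\|^2}\ge\frac h2. \tag{13}
$$

(a) Take $h=\eta D/8$. On a regular iteration with $\|\omega\|^2\le h$, the ratio test and (12) require
$$
\zeta\ge\eta\|g\|-y\ge\eta\sqrt D/4.
$$
This has probability at most $\exp(-\eta^2D/32)$. By (13), reaching $\|\omega\|^2<h/2$ requires either such an acceptance or an irregular iteration. A union bound over $k$ iterations proves the claim.

(b) We may assume that $D$ is large, since otherwise the bound holds by increasing $C$. Take $h=a\sqrt D$. We choose a small constant $\delta_1\le\delta_{\max}/\gamma$ first, and then a small constant $a$.

Condition on $\xi$ in a regular iteration with $\|\omega\|^2\le h$. By (12), $|y|\le3a$. If $\delta\le\gamma^2\delta_1$, then $t=\delta$ and $m'\ge\mu\delta^2$, so the step is accepted exactly when $\zeta\ge(\lambda+\frac12)\delta-y$. For small $\delta_1$ and $a$, the acceptance probability $\pi$ is close enough to $1/2$ that
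$$
\pi\ge\tfrac14,\qquad \pi\gamma+(1-\pi)/\gamma\ge1+c_\gamma,\qquad\text{where } c_\gamma=(\gamma+\gamma^{-1}-2)/4.
$$
Let $V=\|\omega\|^2+b\min(\delta,\gamma\delta_1)$, with $b=\delta_1/8$. There are three ranges of the radius.

- If $\delta\le\delta_1$, the drift of $V$ is at least $(bc_\gamma-6a)\delta$.
- If $\delta_1<\delta\le\gamma^2\delta_1$, the drift is at least $(\delta_1/4-6a-b)\delta$.
- If $\delta>\gamma^2\delta_1$, the second term of $V$ does not change. Since $t\ge6a$, the first term cannot decrease.

For small $a$, the drift in the first two ranges is at least $c\delta$, and the increment is at most $C\delta$ in absolute value. So there is a constant $\beta>0$ for which $\exp(-\beta V)$ is a supermartingale during each visit to the ball $\|\omega\|^2\le h$. Here we stop the process when it leaves the ball, and set it to zero at an irregular iteration.

By (13), a visit entered through a regular iteration starts with $V\ge h/2$. If it reaches $\|\omega\|^2\le h/8$, then $V\le h/4$, because $D$ is large. By the maximal inequality, this happens before an irregular iteration with probability at most $\exp(-\beta h/4)$. At most $k$ visits begin by time $k$. Therefore, when the rescaled tolerance satisfies $\epsilon^2\le h/8$,
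$$
\mathbb P(T\le k)\le k\exp(-\beta h/4)+Ck\exp(-ch)\le Ck\exp(-c\sqrt D).\qquad∎
$$
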